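# A One-Step Proof of the Greedy Ratio for Adaptive Non-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smith, Kuhnle & Thai showed that the adaptive greedy policy with budget $k$ obtains a $1-(1-\frac{1}{k\delta})^k \ge 1-1/e^{1/\delta}$ fraction of the optimum for any adaptive monotone objective of total primal curvature at most $\delta$. We give a shorter proof, which examines only the next greedy selection and does not concatenate policies. It also replaces $k\delta$ by $1+(k-1)\delta$, which is tight for every $k$ and $\delta$. Separately, we show that the socialbot process that motivated the theorem violates one of its hypotheses. For that process we prove a ratio of $0.157$, slightly below the claimed $0.165$.

**CCS CONCEPTS:** • Theory of computation → Discrete optimization

**KEYWORDS:** adaptive algorithms; greedy policies; curvature; social networks

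## 1 INTRODUCTION

Users of online social networks accept a friend request more readily when they share friends with its sender. The value of a request can therefore grow over time, which rules out the diminishing returns behind the classical $1-1/e$ guarantee for greedy selection [6, 7]. Smith *et al.* [8] responded with a general theorem: if no marginal gain can grow by more than a factor $\delta$, the adaptive greedy policy has ratio $1-1/e^{1/\delta}$. How much machinery does this theorem need?

The shortest earlier proof we know is that of Golovin & Krause [6] with a factor $\delta$ inserted. It runs an optimal policy after each prefix of the greedy policy, and uses a concatenation inequality to compare the combined policy with the optimum. It then bounds the gain of the second part given each greedy history, averages over these histories, and solves a recurrence. Smith *et al.* follow the same plan, taking the concatenation inequality as a definition and finishing with a weighted geometric sum.

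In this work, we avoid the combined policies by inducting on the *first* greedy step. Two observations suffice. No selection is worth more than $\delta$ times the current greedy selection, and receiving that selection for free cannot hurt. The induction step is a weighted average of the two.

Our contributions are the following:

- We prove Theorem 3.6 and Corollary 3.7 of [8] for arbitrary priors, directly from the definitions. Moving a single element from last to first replaces the analysis of concatenated policies.
- We determine the exact worst-case ratio for every $k$ and $\delta$.
- We identify a gap in the application of the theorem to socialbots, and repair it at a small loss in the constant.

**Related Work.** *Non-Submodular Optimization.* Yong *et al.* [10] studied the same hypothesis under the name *weak adaptive submodularity* and obtained the ratio $1-1/e^{1/\delta}$. Fujii & Sakaue [5] generalized it through the *adaptive submodularity ratio*. Primal curvature is due to Smith & Thai [9], whose Lemma 2.5 already yields our sharper constant in the deterministic case. The usual adaptive proof can also be adjusted to give this constant.

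*Myopic Policies.* The closest work in method is that of Chan & Farias [3]. They use induction on value functions to show that a myopic policy has ratio $1/2$ for stochastic depletion problems. Lemma 3.1(b) below is the counterpart of their *Immediate Rewards* property. Their induction shortens the horizons of both policies together, whereas we hold the optimal policy's budget fixed.

**Organization.** Section 2 states the model, and Section 3 contains the entire proof, followed by a tight example. Section 4, which is independent of that proof, treats the socialbot. Section 5 concludes.

## 2 PROBLEM FORMULATION & ALGORITHM

A policy selects elements one at a time. Each selection reveals the hidden state of that element, which may guide later selections.

### 2.1 Formal Definitions

We use the framework of [6]. Let $E$ be a finite set of elements and $O$ a finite set of states. The *realization* $\Phi\in O^E$ is drawn from an arbitrary known prior, and the objective is $f:2^E\times O^E\to\mathbb R_{\ge0}$. A *partial realization* $\psi$ records the states of the selected elements $\mathrm{dom}(\psi)$. We write $\Phi\sim\psi$ when $\Phi$ agrees with $\psi$, and consider only those $\psi$ for which this has positive probability. The expected marginal gain of $e$ is

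$$\Delta(e\mid\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)\cup\{e\},\Phi)-f(\mathrm{dom}(\psi),\Phi)\ \big|\ \Phi\sim\psi\big].$$

Repeating a selection is allowed and gains nothing. The *gain* of a policy started at $\psi$ is the expected increase in $f$ over its run, given $\Phi\sim\psi$. By the tower rule, it equals the expected sum of the marginal gains of its selections. We write $f_{\mathrm{avg}}(\pi)$ for the expected final value of $f$ when $\pi$ starts at $\emptyset$.

**Problem 1** (Adaptive Maximization). *Given $k\ge1$, find a policy $\pi_k^*$ that maximizes $f_{\mathrm{avg}}$ among policies making at most $k$ selections.*

At each $\psi$, the *greedy policy* selects an element maximizing $\Delta(\cdot\mid\psi)$, under any fixed tie-breaking rule. We write $\pi_l$ for its first $l$ steps.

### 2.2 Properties Required of the Objective

**Definition 1** (Adaptive Monotonicity [6]). *$f$ is adaptive monotone if $\Delta(e\mid\psi)\ge0$ for all $e$ and $\psi$.*

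**Definition 2** (Curvature Bound [8, 10]). *$f$ has curvature bound $\delta\ge1$ if $\Delta(e\mid\psi')\le\delta\,\Delta(e\mid\psi)$ for all $e$ and all $\psi\subseteq\psi'$.*

Both conditions follow from the hypotheses as phrased in [8]. There, monotonicity says that adding the selections of any policy $\pi'$ to those of any policy $\pi$ cannot lower $f_{\mathrm{avg}}$. Let both select $\mathrm{dom}(\psi)$, and let $\pi'$ also select $e$ if it observes $\psi$. The change is $\Pr[\Phi\sim\psi]\,\Delta(e\mid\psi)$, which gives Definition 1. The total primal curvature of [8] is an average of products that each telescope to $\Delta(e\mid\psi')/\Delta(e\mid\psi)$, so bounding it by $\delta$ is Definition 2.

## 3 APPROXIMATION RATIO

Let $f$ be adaptive monotone with curvature bound $\delta$. Fix $k$ and put $K=1+(k-1)\delta$. For a partial realization $\psi$, let

- $\mathrm{OPT}(\psi)$ be the largest gain achievable from $\psi$ with at most $k$ *further* selections;
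- $g(\psi)=\max_e\Delta(e\mid\psi)$ be the gain of the greedy selection;
- $\psi^+$ be the random partial realization after that selection.

**Lemma 3.1.** *For every $\psi$,*

$$\text{(a)}\ \ \mathrm{OPT}(\psi)\le K g(\psi),\qquad\qquad \text{(b)}\ \ \mathrm{OPT}(\psi)\le g(\psi)+\mathbb E[\mathrm{OPT}(\psi^+)].$$

*Proof.* Let $\sigma$ be a policy attaining $\mathrm{OPT}(\psi)$.

(a) The first selection of $\sigma$ has marginal gain at most $g(\psi)$. By Definition 2, each of the at most $k-1$ others has marginal gain at most $\delta g(\psi)$.

(b) Let $e$ be the greedy selection at $\psi$. By Definition 1, running $\sigma$ and then selecting $e$ gains at least $\mathrm{OPT}(\psi)$. Now select $e$ first instead, hiding its state from $\sigma$ until $\sigma$ selects it. The final set is the same in every realization, so the gain is unchanged. In this order, the policy gains $g(\psi)$ and then at most $\mathrm{OPT}(\psi^+)$. □

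**Theorem 3.2.** *For every $l\ge0$,*

$$\left[1-\left(1-\frac1K\right)^l\right]f_{\mathrm{avg}}(\pi_k^*)\le f_{\mathrm{avg}}(\pi_l).$$

*Proof.* Put $q=1-1/K$, and let $G_l(\psi)$ be the gain of $l$ greedy steps from $\psi$. We show by induction that $G_l(\psi)\ge(1-q^l)\,\mathrm{OPT}(\psi)$ for all $\psi$. Both sides vanish for $l=0$. Applying the induction hypothesis and then Lemma 3.1,

$$\begin{aligned}
G_{l+1}(\psi)&=g(\psi)+\mathbb E[G_l(\psi^+)]\\
&\ge q^l g(\psi)+(1-q^l)\big(g(\psi)+\mathbb E[\mathrm{OPT}(\psi^+)]\big)\\
&\ge\left(q^l/K+1-q^l\right)\mathrm{OPT}(\psi)=(1-q^{l+1})\,\mathrm{OPT}(\psi).
\end{aligned}$$

Finally, take $\psi=\emptyset$. Adding $\mathbb E[f(\emptyset,\Phi)]\ge0$ to both gains turns them into values of $f_{\mathrm{avg}}$ and preserves the inequality. □

**Corollary 3.3** (Theorem 3.6 and Corollary 3.7 of [8]).

$$\left(1-1/e^{1/\delta}\right)f_{\mathrm{avg}}(\pi_k^*)\le\left[1-\left(1-\frac1{k\delta}\right)^k\right]f_{\mathrm{avg}}(\pi_k^*)\le f_{\mathrm{avg}}(\pi_k).$$

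*Proof.* Set $l=k$, and use $K\le k\delta$ and $1-x\le e^{-x}$. □

### 3.1 The Tightness of the Ratio

The following example is patterned on those of Conforti & Cornuéjols [4] and Bian *et al.* [2].

**Theorem 3.4.** *For every $k\ge1$ and $\delta\ge1$, some instance and tie-breaking rule give the ratio $1-(1-1/K)^k$ exactly.*

*Proof.* Take a single realization, with $k$ red and $k$ blue elements. Put $w_0=0$ and $w_j=(1+(j-1)\delta)/K$ for $1\le j\le k$. A set of $i$ red and $j$ blue elements has value $1-q^i(1-w_j)$, where $q=1-1/K$ and $q^0=1$.

A new red element gains $q^i(1-w_j)/K$, which is non-negative and non-increasing in $i$ and $j$. A new blue element gains $q^i/K$ if $j=0$, and $\delta q^i/K$ otherwise. Thus Definitions 1 and 2 hold.

While $j=0$ all new elements tie, so the greedy policy may take the $k$ red elements and obtain $1-q^k$. The $k$ blue elements have the maximum value $1$. □

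## 4 APPLICATION TO SOCIALBOTS

In the socialbot problem of [8], each user $u$ has a list $X_u$ of neighbors and a threshold $Y_u$ uniform on $[0,1)$. We take all of these variables to be independent. A bot sends requests to at most $k$ distinct users, where $k$ is at most the number of users. A request to $u$ after history $\psi$ succeeds if $Y_u\le\alpha(u\mid\psi)$, and success reveals $X_u$. Neither $X_u$ nor $Y_u$ is seen before $u$ is asked.

The acceptance function satisfies $\alpha(u\mid\psi')\le\delta\,\alpha(u\mid\psi)$ for all histories $\psi,\psi'$. In the fitted model of [8], a user with $m$ mutual friends accepts with probability $\rho_0+\rho_1\log(m+1)$, capped at $1$. Here $\rho_0\approx0.180$ and $\rho_1\approx0.228$, and we may take $\delta=1/\rho_0$.

The benefit $b(A)$ of a friend set $A$ depends only on $A$ and $(X_u)_{u\in A}$. For each $X$ it is monotone and submodular, with $b(\emptyset)=0$. This covers the benefit of [8], which is a non-negative additive function plus a weighted coverage function when users who decline keep their friend-of-friend benefit.

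Write $b(u\mid A)=b(A\cup\{u\})-b(A)$. For a history $\psi$ with friend set $A$ and an unasked user $u$, let $B(u\mid\psi)$ be the mean of $b(u\mid A)$ over $X_u$. It is non-increasing along a run, and $\Delta(u\mid\psi)=\alpha(u\mid\psi)B(u\mid\psi)$.

### 4.1 The Effect of Request Order

A user's answer depends on when the request arrives, so the final benefit is not a function of the realization and the *set* of users asked. This process therefore lies outside the model of Section 2, and the exchange in Lemma 3.1(b) is invalid for it.

The original argument fails too. Take two adjacent users $h$ and $t$, with $k=2$ and benefit $1$ exactly when $t$ is befriended. The greedy bot asks $t$ first, so $f_{\mathrm{avg}}(\pi_1)=f_{\mathrm{avg}}(\pi_2)=\rho_0$. The policy $\pi'$ that asks $h$ and then $t$ obtains $\rho_0+\rho_0\rho_1\log2$. Yet Lemma 3.5 of [8] asserts

$$f_{\mathrm{avg}}(\pi')-f_{\mathrm{avg}}(\pi_1)\le k\delta\big(f_{\mathrm{avg}}(\pi_2)-f_{\mathrm{avg}}(\pi_1)\big)=0.$$

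The failed hypothesis is monotonicity under concatenation: asking $t$ before running $\pi'$ lowers its value.

### 4.2 A Guarantee for the Bot

We recover most of the constant by accounting separately for users whom both bots ask, as Conforti & Cornuéjols [4] do for shared elements. Our use of independence is standard in stochastic submodular maximization [1].

**Theorem 4.1.** *For $\delta>1$, the greedy bot satisfies*

$$\frac1\delta\left(1-\delta^{-\delta/(\delta-1)}\right)f_{\mathrm{avg}}(\pi_k^*)\le f_{\mathrm{avg}}(\pi_k).$$

*Proof.* Run the greedy bot and a deterministic optimal bot separately on the same $X$ and $Y$. The optimal bot asks the set $R$ and befriends $A^*$. The $i$th greedy request goes to $u_i$, has marginal gain $g_i$, and leads to history $\psi_i$ with friend set $A_i$. Put $F_l=f_{\mathrm{avg}}(\pi_l)=\mathbb E[g_1+\dots+g_l]$ and $F^*=f_{\mathrm{avg}}(\pi_k^*)$.

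Fix $0\le l<k$. Let $\mu=\min(g_1,\dots,g_{l+1})$ and $\bar\alpha(u)=\sup_\psi\alpha(u\mid\psi)$. Every $u\in A^*$ has $Y_u\le\bar\alpha(u)$, so monotonicity and submodularity give

$$b(A^*)\le b(A_l)+\sum_{u\in R\setminus A_l}\mathbf 1[Y_u\le\bar\alpha(u)]\;b(u\mid A_l).$$

To bound the term of $u$, condition on the variables of all other users. These determine whether $u\in R$, as well as the greedy run up to the moment it chooses $u$. For $u\in R$ there are two cases.

- If $u\notin\{u_1,\dots,u_l\}$, the term has conditional mean $\bar\alpha(u)B(u\mid\psi_l)$. For each $i\le l+1$, this is at most $\delta\,\alpha(u\mid\psi_{i-1})B(u\mid\psi_{i-1})\le\delta g_i$. Hence it is at most $\delta\mu$.
- If $u=u_i$ with $i\le l$, the term contributes only when $\alpha(u\mid\psi_{i-1})<Y_u\le\bar\alpha(u)$, and is then at most $b(u\mid A_{i-1})$. Its conditional mean is therefore at most $(\delta-1)g_i$.

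Let $I=\{i\le l:u_i\in R\}$. Since $|R|\le k$ and $0\le\mu\le g_i$ for $i\le l+1$,

$$\begin{aligned}
F^*-F_l&\le\mathbb E\Big[(k-|I|)\delta\mu+(\delta-1)\sum_{i\in I}g_i\Big]\\
&\le\mathbb E\Big[k\delta\mu+(\delta-1)\sum_{i\le l}(g_i-\mu)\Big]\\
&\le(\delta-1)F_l+\big(k\delta-(\delta-1)l\big)(F_{l+1}-F_l).
\end{aligned}$$

Put $c=1-1/\delta$ and $n_l=k-cl$. The last inequality rearranges to

$$F^*/\delta-F_{l+1}\le(1-1/n_l)(F^*/\delta-F_l).$$

For $l<k$ we have $n_l\ge1$, and Bernoulli's inequality gives

$$0\le1-1/n_l\le(1-c/n_l)^{1/c}=(n_{l+1}/n_l)^{1/c}.$$

The product of these $k$ factors is thus at most $(n_k/n_0)^{1/c}=\delta^{-1/c}$. Iterating from $F_0=0$ gives $F^*/\delta-F_k\le\delta^{-1/c}F^*/\delta$, as claimed. □

This ratio exceeds $0.157$ for $\delta=1/\rho_0$, and it tends to $1-1/e$ as $\delta\to1$.

## 5 CONCLUSION & FUTURE WORK

The greedy guarantee under bounded primal curvature follows by averaging two inequalities about a single greedy step, and the resulting constant is exact. When answers depend on the order of requests, the theorem does not apply, and our direct bound of $0.157$ falls short of the $0.165$ claimed in [8]. Whether the greedy socialbot always attains $1-1/e^{1/\delta}$ is left open.
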